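# Sample-Optimal Minimax Excess Risk Optimization for Nearly Aligned Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax excess risk optimization (MERO) seeks a model whose largest excess risk over $m$ distributions is as small as possible. Because the minimal risks are unknown, existing methods solve a separate learning problem on each distribution, even when one model is known to be optimal for all of them. In this paper, we determine how many samples such alignment can save. For bounded convex losses in dimension $d$, if the optimal value of MERO is known to be at most $\rho$, then
$$\widetilde\Theta\left(\frac{m\sqrt d+m^{2/3}d+md\min\{1,\rho/\epsilon\}}{\epsilon^2}\right)$$
samples are necessary and sufficient to reach accuracy $\epsilon\le d^{-2}$. In particular, an exactly shared minimizer saves a factor of $\min\{m^{1/3},\sqrt d\}$, and no more. The upper bound certifies a few shared reference models using fewer samples than learning requires. The lower bound hides the shared minimizer behind spiked matrices and an error-correcting code.

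## 1. Introduction

A model deployed in several populations should work well in each of them. Group distributionally robust optimization (GDRO) formalizes this goal by minimizing the largest risk over distributions $\mathcal P_1,\dots,\mathcal P_m$. Since the noisiest distribution can dominate that objective, Agarwal and Zhang (2022) subtract from each risk its minimum. The resulting problem, named MERO by Zhang et al. (2024), is
$$p^*=\min_{w\in\mathcal W}\max_{i\in[m]}\,[R_i(w)-R_i^*], \tag{1}$$
where $R_i(w)=\mathrm E_{z\sim\mathcal P_i}[\ell(w;z)]$ and $R_i^*=\min_{w\in\mathcal W}R_i(w)$.

The unknown values $R_i^*$ are expensive. If they were given, (1) would be an instance of GDRO, and $\widetilde O((m+d)/\epsilon^2)$ samples would suffice for bounded convex losses in dimension $d$. Existing methods obtain them by fitting one model per distribution, which costs $\widetilde O(md/\epsilon^2)$ samples in this class.

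Zhang et al. (2024) make two observations that suggest a saving. First, their distribution-wise guarantees are most informative when the distributions are *aligned*, meaning that they share a minimizer, or when $p^*$ is small. Second, following Xie et al. (2023), they suggest replacing the $m$ auxiliary models with one reference model trained on the average risk, although this changes the objective. Together, these observations raise a question:

*If one model is known to be nearly optimal for every distribution, must we still pay for $m$ learning problems?*

We answer it up to logarithmic factors. Given that $p^*\le\rho$, the sample complexity of (1) at accuracy $\epsilon\le d^{-2}$ is
$$\mathcal C(m,d,\epsilon,\rho)=\frac{m\sqrt d+m^{2/3}d+md\min\{1,\rho/\epsilon\}}{\epsilon^2}. \tag{2}$$
Thus aligned MERO is polynomially cheaper than separate learning, and polynomially more expensive than GDRO. For example, when $m=d$ and $\rho=0$, it costs $d^{5/3}/\epsilon^2$, compared with $d^2/\epsilon^2$ and $d/\epsilon^2$.

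The exponent $2/3$ comes from a trade-off. For $\alpha\ge\rho$, about $d/\alpha^2$ pooled samples locate a convex body on which the average excess risk is $O(\alpha)$. Most risks are then nearly flat around its centroid. We show that for such a risk, $\epsilon$-optimality of the centroid can be certified with $\widetilde O(\sqrt d/\epsilon^2+d\alpha/\epsilon^3)$ samples. Balancing $m$ certificates against the pooled sample gives $\alpha\approx\rho+\epsilon m^{-1/3}$.

Furthermore, we prove that no algorithm improves this trade-off, even for affine losses and adaptive sampling. Finally, we show that the saving disappears if alignment is not promised in advance, or if the dimension is unrestricted.

## 2. Related Work

For GDRO, sampling on demand makes the number of distributions and the complexity of the model class enter additively (Haghtalab et al., 2022; Soma et al., 2022). For MERO, Agarwal and Zhang (2022) analyze the empirical problem by uniform convergence, and use alignment to obtain distribution-specific bounds. The stochastic methods of Zhang et al. (2024) use $\widetilde O(m(1+D^2G^2)/\epsilon^2)$ samples in the Euclidean setup, where $D$ bounds the domain and $G$ the gradients. This bound does not decrease with $p^*$, and it is $\widetilde O(md/\epsilon^2)$ on the instances of Section 4.

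The closest work on the cost of unknown minimal risks is by Hanashiro et al. (2026). They study classification under bounded label noise with a shared Bayes classifier. For competing with each Bayes error, they prove a lower bound containing the term $m\sqrt d/\epsilon$, where $d$ is the VC dimension. The first term of (2) is its counterpart, and we follow their strategy of hiding one distribution and turning a learner into a tester. Our main contributions are the term $m^{2/3}d$, the dependence on $\rho$, and a matching upper bound for convex losses.

Our certificate is a tolerant test. Trade-offs between tolerance and sample size are known for particular norms and convex sets (Blanchard et al., 2018; Canonne et al., 2022; Kania et al., 2025). Here the body is arbitrary, and both the noise covariance and the nonlinear part of the risk are unknown.

We also borrow several techniques:

1. The upper bound uses the halving scheme of Blum et al. (2017) and the geometric estimates of Bizeul and Klartag (2025). It splits a convex loss into a linear part and a nonnegative remainder, as in Carmon et al. (2024). It checks an estimate on fresh data with a quadratic statistic, as in Robins and van der Vaart (2006).
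2. The lower bound uses one-sided moment matching (Juditsky and Nemirovski, 2002), the second-moment method for spiked matrices (Perry et al., 2018), and coset coding (Ozarow and Wyner, 1984).

## 3. Sample-Efficient Optimization of Aligned MERO

We first state the setup, then develop a test for one distribution, and finally use it to solve (1).

### 3.1 Preliminaries

**Assumption 1.** The domain $\mathcal W\subset\mathbb R^d$ is compact and convex. Each $\ell(\cdot;z)$ is convex and takes values in $[0,1]$.

**Assumption 2.** In some norm, $\mathcal W$ has diameter at most $D$ and each $\ell(\cdot;z)$ is $G$-Lipschitz.

**Assumption 3.** We have $p^*\le\rho$ for a known $\rho\ge0$.

An algorithm knows $\mathcal W$ and $\ell$, and chooses adaptively which distribution to sample. It has *budget* $N$ if it never draws more than $N$ samples. Its output $\bar w\in\mathcal W$ is *$\epsilon$-optimal* if $\max_i[R_i(\bar w)-R_i^*]\le p^*+\epsilon$. We do not restrict computation. The tilde notation hides polylogarithmic factors in $m,d,1/\epsilon,1/\delta$ and $2+DG$.

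By Assumption 2, every subset of $\mathcal W$ has a $(t/G)$-net with at most $(1+2DG/t)^d$ points. By Hoeffding's inequality, $\widetilde O(d/t^2)$ samples therefore estimate a risk uniformly within $t$.

For a bounded set $T$, define the seminorm $h_T(x)=\sup_{v\in T}|\langle v,x\rangle|$. Let $\mathbb B$ be the Euclidean unit ball and $Z$ a standard Gaussian vector. A convex body $K$ is *isotropic* if its uniform distribution has mean $0$ and covariance $I$. Every convex body becomes isotropic after an affine change of coordinates. We write $\|x\|_K=\inf\{t>0:x\in tK\}$.

We rely on two known results.

**Lemma 1** (Bizeul and Klartag, 2025, (10), (11) and Corollary 1.7). *There is an absolute constant $C_0\ge1$ such that, with $\kappa=C_0\ln^2(3d)$, every isotropic convex body $K\subset\mathbb R^d$ satisfies*
$$\mathbb B\subset K\subset(d+1)\mathbb B,\qquad \mathrm E\|Z\|_K\le\kappa,\qquad \mathrm E\,h_K(Z)\le\kappa d.$$

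The inclusions are due to Kannan, Lovász and Simonovits, and the last inequality to E. Milman. The body need not be symmetric.

**Lemma 2** (Haghtalab et al., 2022). *Consider a finite class $\mathcal H$, a loss in $[0,1]$, and $m$ distributions. With $O((\ln|\mathcal H|+m\ln(m/\delta))/\epsilon^2)$ samples, one can find, with probability at least $1-\delta$, a distribution over $\mathcal H$ whose largest expected risk exceeds the minimax risk over $\mathcal H$ by at most $\epsilon$.*

### 3.2 A Test for the Optimality of a Reference Model

Fix one distribution with risk $R$ and a convex body $K\subset\mathcal W$. Choose coordinates in which $K$ is isotropic, and transport the norm of Assumption 2 accordingly. The reference model is the centroid $0$. Define
$$\mathbf x=\frac{Z}{24\kappa}\,\mathbf 1\{\|Z\|_K+\|-Z\|_K\le24\kappa\}. \tag{3}$$
This random point is symmetric and lies in $K$. We call $R$ *$\alpha$-flat* if $\mathrm E R(\mathbf x)-\min_KR\le\alpha$.

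Let $g(z)$ be the subgradient of $\ell(\cdot;z)$ at $0$ with least Euclidean norm, and let
$$B(w;z)=\ell(w;z)-\ell(0;z)-\langle g(z),w\rangle.$$
With $\mu=\mathrm E g(z)$ and $\psi(w)=\mathrm E B(w;z)$, we have
$$R(w)=R(0)+\langle\mu,w\rangle+\psi(w). \tag{4}$$
Since $\langle g,w\rangle\le1$ on $K\supset\mathbb B$, Lemma 1 gives, for $d\ge2$,
$$\|g(z)\|_2\le1,\qquad 0\le B(w;z)\le2d\quad\text{for all }w\in K. \tag{5}$$

The remainder is nonnegative, so it is cheap to estimate where it is small. The main difficulty is the slope $\mu$. Our test searches for a slope under which $R$ would be nearly flat, and checks on fresh samples that it is close to $\mu$. The set of such slopes has small Gaussian width, which makes the search cheap.

The test takes parameters satisfying
$$0<\eta\le d^{-2},\qquad \frac{\eta}{\sqrt d}\le\alpha\le\frac{\eta}{500\kappa}. \tag{6}$$
With $A=10^6$ and $\Lambda=\ln(3+20DG/\alpha)$, set
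$$n=\left\lceil\frac{A^2\kappa^2\Lambda d\alpha}{\eta^3}\right\rceil,\qquad \lambda=\frac{n\eta^2}{(A\kappa d)^2}.$$

> **Algorithm 1: A Test for the Optimality of the Centroid**
>
> 1. Draw four independent batches of $n$ samples.
> 2. On the first batch, let $\widehat\Sigma$ and $\widehat\psi$ be the averages of $gg^\top$ and $B(\cdot;z)$. Set $H=(\widehat\Sigma+\lambda I)^{-1}$, $\|v\|_H^2=v^\top Hv$, and
> $$\mathcal T=\Big\{\nu:\ -\langle\nu,w\rangle\le\min\{2\widehat\psi(w)+2\alpha,\ \widehat\psi(w)+\eta,\ 1/d\}\ \text{ for all }w\in K\Big\}.$$
> 3. Let $\widehat\mu,\widehat\mu',\widehat\mu''$ be the averages of $g$ on the other three batches.
> 4. Let $\widehat\nu$ minimize $\|\nu-\widehat\mu\|_H$ over all $\nu\in\mathcal T$ with $\lambda h_K(H(\nu-\widehat\mu))\le\eta$. Reject if no such $\nu$ exists.
> 5. Accept if and only if $Q=\langle\widehat\mu'-\widehat\nu,H(\widehat\mu''-\widehat\nu)\rangle\le\eta^2$.

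**Theorem 1.** *Under Assumptions 1 and 2 and condition (6), Algorithm 1 has the following properties.*

1. *If $R$ is $\alpha$-flat, it accepts with probability at least $0.9$.*
2. *If $R(0)-\min_KR>65\eta$, it rejects with probability at least $0.9$.*

*For affine losses, the same holds with $\eta\le d^{-1/2}$ in (6), after deleting $1/d$ from the definition of $\mathcal T$.*

**Remark 1.** The test uses $\widetilde O(d\alpha/\eta^3)$ samples, which is an $\alpha/\eta$ fraction of the cost of learning. The second property does not assume flatness.

### 3.3 A Multi-Stage Approach for Aligned MERO

By passing to the affine hull, we may assume that $\mathcal W$ has nonempty interior. Set
$$\eta=\frac{\epsilon}{300},\qquad \alpha_0=\rho+\frac{\eta}{m^{1/3}}+\frac{\eta}{\sqrt d},\qquad\alpha=12\alpha_0.$$
If $\alpha>\eta/(500\kappa)$, we compute estimates $\widehat R_i$ of all $R_i^*$ within $\eta$ by separate empirical risk minimization, and go to Stage 3. Otherwise, we start with $J=[m]$ and repeat Stages 1 and 2 with fresh samples until $J$ is empty, for at most $1+\lfloor\log_2m\rfloor$ rounds.

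**Stage 1: Locating a reference model.** Sample the uniform mixture of $\{\mathcal P_i:i\in J\}$ to form an empirical risk $\widehat R$ with uniform error at most $\alpha_0$. Let $w_r$ be the centroid of the convex body
$$K=\Big\{w\in\mathcal W:\widehat R(w)\le\min_{\mathcal W}\widehat R+3\alpha_0\Big\}.$$

**Stage 2: Certifying the reference model.** For each $i\in J$, take the majority of $O(\ln(2m/\delta))$ runs of Algorithm 1 on $K$. If it accepts, let $\widehat R_i$ be an empirical estimate of $R_i(w_r)$ within $\eta$, and remove $i$ from $J$.

**Stage 3: Solving an approximate problem.** Set any unassigned $\widehat R_i$ to $0$. Apply Lemma 2 with accuracy $\epsilon/8$ to an $\epsilon/(4G)$-net of $\mathcal W$, using the loss $(1+\ell(w;z)-\widehat R_i)/2$ on samples from $\mathcal P_i$. Return the mean $\bar w$ of the resulting distribution.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and either $\epsilon\le d^{-2}$, or the losses are affine and $\epsilon\le d^{-1/2}$. The above approach has budget $\widetilde O(\mathcal C(m,d,\epsilon,\rho))$ and returns an $\epsilon$-optimal solution with probability at least $1-\delta$.*

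**Remark 2.** Stages 1 and 2 replace the $m$ auxiliary models with at most $1+\log_2m$ shared reference models. Because each use of a reference model is certified, the guarantee applies to the original objective (1).

## 4. Lower Bounds for Aligned MERO

We hide one informative distribution among $m-1$ decoys. Exact alignment makes this delicate, since every decoy must be minimized at the hidden solution without revealing it. We first construct decoys that are almost minimized there. We then add a weak common signal that makes the alignment exact.

### 4.1 Preliminaries

**Lemma 3.** *Let $L\ge1$ be an integer and $\tau=1/(100L^2)$. There are distributions $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,0]\cup\{\tau\}$ with the same first $L$ moments and $\pi_1(\{\tau\})\ge0.99$.*

For $a\in\{\pm1\}^{d'}$ and $\beta\in[0,1]$, a *key sample* is a pair $(j,y)$, where $j$ is uniform on $[d']$ and $y\in\{\pm1\}$ has conditional mean $\beta a_j$.

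**Lemma 4.** *Let $d'$ be sufficiently large and $|\mathcal S|\le2^{\lfloor d'/4\rfloor}$. There are disjoint nonempty sets $C_s\subset\{\pm1\}^{d'}$, $s\in\mathcal S$, with the following properties.*

1. *Distinct $a,a'\in\bigcup_sC_s$ satisfy $\langle a,a'\rangle\le24d'/25$.*
2. *For every $s$, the law of $N$ key samples with $a$ uniform on $C_s$ is within total variation $50\beta\sqrt{N/d'}$ of their law with $a$ uniform on $\{\pm1\}^{d'}$.*

### 4.2 A Family of Hard Instances

**The domain and the loss.** For an integer $1\le r\le\sqrt{d/20}$, put $k=\lfloor d/(20r^2)\rfloor$ and $d'=\lfloor d/2\rfloor$. Define
$$\mathcal S=(\{0\}\cup\{\pm1\}^r)^k,\qquad U(s)=(s_1s_1^\top,\dots,s_ks_k^\top).$$
Since $\log_2|\mathcal S|\le k(r+1)\le d/10$, Lemma 4 applies for large $d$. Padding with zero coordinates, let
$$\mathcal W=\operatorname{conv}\{(U(s),a):s\in\mathcal S,\ a\in C_s\}\subset[-1,1]^d.$$
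A sample consists of a coordinate $j$ and a label $y\in\{\pm1\}$, and
$$\ell(w;(j,y))=(1-yw_j)/2. \tag{7}$$

**The distributions.** Each $\mathcal P_i$ has strengths $\sigma_{ib}\in[-1,1]$ and directions $\theta_{ib}\in\{\pm1\}^r$, for $b\in[k]$. All distributions share a key $a$ and scales $\beta,\gamma\in[0,1]$.

With probability $1/2$, $\mathcal P_i$ returns a key sample. Otherwise it returns a *matrix sample*: a uniform entry $(p,q)$ of a uniform block $b$, with a label of mean $\gamma\sigma_{ib}\theta_{ib,p}\theta_{ib,q}$. Hence
$$R_i(U,v)=\frac12-\frac{\gamma F_i(U)}4-\frac{\beta\langle a,v\rangle}{4d'},\qquad F_i(U)=\frac1{kr^2}\sum_{b=1}^k\sigma_{ib}\,\theta_{ib}^\top U_b\theta_{ib}. \tag{8}$$

**The prior.** Draw an index $i_*$ and all directions uniformly and independently. Draw the strengths independently, from $\pi_1$ for the *planted* distribution $i_*$ and from $\pi_0$ for the other, *null*, distributions. Set $s_b=\theta_{i_*b}\mathbf 1\{\sigma_{i_*b}=\tau\}$, and draw $a$ uniformly from $C_s$.

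**Theorem 3.** *There are absolute constants $c,d_0>0$ with the following property. For all $d\ge d_0$, $m\ge1$, $\rho\ge0$ and $0<\epsilon\le c/\ln^2d$, there is a polytope $\mathcal W\subset[-1,1]^d$ such that, under the loss (7), any algorithm that is $\epsilon$-optimal with probability at least $2/3$ whenever $p^*\le\rho$ has budget*
$$N\ge\frac c{\epsilon^2}\left(m\sqrt d+\frac{m^{2/3}d+md\min\{1,\rho/\epsilon\}}{\ln^6d\,\ln(2m)}\right).$$

**Remark 3.** Theorems 2 and 3 establish (2) for $d\ge d_0$. The saving over separate learning is $\min\{m^{1/3},\sqrt d,\epsilon/\rho\}$ when $\rho\le\epsilon$. Misalignment comparable to the target accuracy already removes the whole saving.

The same argument shows that both the promise and the bound on the dimension are needed.

**Corollary 4.** *Consider the loss (7).*

1. *For $d,m,\epsilon$ as in Theorem 3, there is a domain in $[-1,1]^d$ on which the following holds. Any algorithm that is $\epsilon$-optimal with probability at least $2/3$ whenever $p^*\le\epsilon$ draws $\widetilde\Omega(md/\epsilon^2)$ samples in expectation on some instance with $p^*=0$, even if it may stop adaptively.*
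2. *For large $k$ and $\epsilon\le c/\ln^2k$, there is a domain in $\mathbb R^{mk}$ with Euclidean constants $D^2G^2\le k$ on which a budget of $\widetilde\Omega(mk/\epsilon^2)$ is necessary, even given $p^*=0$.*

## 5. Analysis

This section proves the main results. Supporting lemmas are proved in Appendix A.

### 5.1 Proof of Theorem 1

Write $\Sigma=\mathrm E[gg^\top]$, $\xi=\widehat\mu-\mu$ and $\Delta=\|\widehat\nu-\mu\|_H$. Condition (6) forces $d\ge500^2$, and our parameters satisfy
$$n\ge\frac{A^2\kappa^2\sqrt d}{\eta^2},\qquad \sqrt{\lambda n}\ge\frac{A\kappa\alpha}{\eta^2}\ge A\kappa,\qquad \sqrt{\frac\lambda n}=\frac{\eta}{A\kappa d}. \tag{9}$$
Jensen's inequality gives $R(0)\le\mathrm ER(\mathbf x)$. So, by (4), an $\alpha$-flat risk satisfies
$$\mathrm E\psi(\mathbf x)\le\alpha,\qquad -\langle\mu,w\rangle\le\psi(w)+\alpha\quad\text{for all }w\in K. \tag{10}$$

**Lemma 5.** *Let $T$ be bounded and $f:K\to[0,\infty)$ continuous. If $-\langle\nu,w\rangle\le f(w)$ for all $\nu\in T$ and $w\in K$, then $\mathrm Eh_T(Z)\le96\kappa\,\mathrm Ef(\mathbf x)$.*

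**Lemma 6.** *The event $E_1=\{\Sigma\preceq2H^{-1}\}$ has probability at least $0.99$. Conditionally on any first batch in $E_1$, every bounded set $T$ determined by that batch satisfies*
$$\mathrm Eh_T(H\xi)\le\frac6{\sqrt{\lambda n}}\,\mathrm Eh_T(Z).$$

**Lemma 7.** *If $R$ is $\alpha$-flat, then $\mu\in\mathcal T$ with probability at least $0.99$.*

#### 5.1.1 Events That Hold for Every Risk

Condition on a first batch in $E_1$. Lemmas 1 and 6 and (9) give $\mathrm E[\lambda h_K(H\xi)]\le6\eta/A$. Thus, except with probability $6/A$,
$$\lambda h_K(H\xi)\le\eta. \tag{11}$$

Now condition also on the second batch, and suppose that $\widehat\nu$ exists. The vectors $H^{1/2}(\widehat\mu'-\mu)$ and $H^{1/2}(\widehat\mu''-\mu)$ are independent and centered, with covariance at most $2I/n$. Therefore $\mathrm EQ=\Delta^2$ and
$$\operatorname{Var}Q\le\frac{4\Delta^2}n+\frac{4d}{n^2}\le\frac{4(\Delta^2+\eta^2)^2}{A^2}.$$
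By Chebyshev's inequality, except with probability $64/A^2$,
$$|Q-\Delta^2|\le(\Delta^2+\eta^2)/4. \tag{12}$$
Altogether, with probability at least $0.98$, we have $E_1$ and (11), and also (12) whenever $\widehat\nu$ exists.

#### 5.1.2 Flat Risks Are Accepted

If $\mu\in\mathcal T$ and (11) holds, then $\mu$ is feasible in Step 4. Expanding $\|\widehat\nu-\widehat\mu\|_H^2\le\|\mu-\widehat\mu\|_H^2$ gives
$$\Delta^2\le2\langle H\xi,\widehat\nu-\mu\rangle\le4h_{\mathcal T}(H\xi).$$
Apply Lemma 6, then Lemma 5 with $f=2\widehat\psi+2\alpha$, and average over the first batch. By (9) and (10),
$$\mathrm E\big[\mathbf 1_{E_1}h_{\mathcal T}(H\xi)\big]\le\frac{6\cdot96\kappa\cdot4\alpha}{\sqrt{\lambda n}}\le\frac{2304\eta^2}A.$$
So the event $E_1\cap\{h_{\mathcal T}(H\xi)>\eta^2/8\}$ has probability at most $0.02$. Together with Lemma 7, this shows that $\Delta^2\le\eta^2/2$ and (12) hold with probability at least $0.95$. In that case $Q\le7\eta^2/8$, and the test accepts.

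#### 5.1.3 Suboptimal Centroids Are Rejected

Fix $u\in\arg\min_KR$, and let $V=1+2d\psi(u)$. By (5),
$$\mathrm EB(u;z)^2\le2d\psi(u),\qquad \mathrm E\langle g,u\rangle^2\le2+2\mathrm EB(u;z)^2\le2V.$$
By the Markov and Chebyshev inequalities, with probability at least $0.98$,
$$u^\top\widehat\Sigma u\le200V,\qquad \widehat\psi(u)\le\psi(u)+\eta\sqrt V. \tag{13}$$

Suppose that (11)–(13) hold and the test accepts. Then (12) gives $\Delta\le2\eta$. Using $I=\widehat\Sigma H+\lambda H$ and $\widehat\Sigma H\widehat\Sigma\preceq\widehat\Sigma$, we obtain
$$\begin{aligned}
\langle\widehat\nu-\mu,u\rangle
&=\langle H(\widehat\nu-\mu),\widehat\Sigma u\rangle+\lambda\langle H(\widehat\nu-\widehat\mu),u\rangle+\lambda\langle H\xi,u\rangle\\
&\le\Delta\sqrt{u^\top\widehat\Sigma u}+2\eta\le31\eta\sqrt V.
\end{aligned}$$
Consequently, by (4),
$$0\le R(0)-R(u)\le-\langle\widehat\nu,u\rangle-\psi(u)+31\eta\sqrt V. \tag{14}$$

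The third constraint of $\mathcal T$ and (14) give $\psi(u)\le1/d+31\eta\sqrt V$. Hence
$$V\le3+62d\eta\sqrt V\le3+\sqrt V/2,$$
which implies $V\le4$. The second constraint of $\mathcal T$, (13) and (14) then give
$$R(0)-R(u)\le\eta+32\eta\sqrt V\le65\eta.$$
A risk violating this inequality is therefore accepted with probability at most $0.04$.

For affine losses, $\psi=\widehat\psi=0$. Then $V=1$ without using the third constraint, and Lemma 7 follows directly from (10). The remaining steps use only (9), which holds for $\eta\le d^{-1/2}$. ∎

### 5.2 Proof of Theorem 2

Choose the logarithmic factors so that, by a union bound, all empirical estimates, all majority votes, and Lemma 2 meet their guarantees with probability at least $1-\delta$. We work on this event, and first consider $\alpha\le\eta/(500\kappa)$. Then (6) holds, in its relaxed form for affine losses.

Let $w_*$ solve (1). In a given round, let $\bar R$ and $\bar R^*$ be the averages of $R_i$ and $R_i^*$ over $i\in J$. Since $\bar R\ge\bar R^*$ everywhere,
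$$\widehat R(w_*)\le\bar R^*+\rho+\alpha_0\le\min_{\mathcal W}\widehat R+3\alpha_0.$$
Thus $w_*\in K$. Moreover, every $w\in K$ satisfies
$$\bar R(w)\le\widehat R(w_*)+4\alpha_0\le\bar R^*+6\alpha_0.$$

It follows that the nonnegative numbers $\mathrm ER_i(\mathbf x)-R_i^*$ have average at most $\alpha/2$. At least half of the active risks are therefore $\alpha$-flat, and are removed by Theorem 1. So $J$ is empty after the last round.

Every removed index satisfies
$$R_i^*\le R_i(w_r)\le R_i(w_*)+65\eta\le R_i^*+66\eta,$$
because $\rho\le\eta$. Hence $|\widehat R_i-R_i^*|\le67\eta$ for all $i$. This bound also holds when the minimal risks are estimated separately.

By Lemma 2, the choice of the net, and convexity,
$$\max_i[R_i(\bar w)-\widehat R_i]\le\max_i[R_i(w_*)-\widehat R_i]+\epsilon/2.$$
Thus $\max_i[R_i(\bar w)-R_i^*]\le p^*+\epsilon/2+134\eta\le p^*+\epsilon$.

The three stages use
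$$\widetilde O\left(\frac d{\alpha_0^2}+\frac{md\alpha}{\eta^3}+\frac{m+d}{\epsilon^2}\right)=\widetilde O\left(\frac{m^{2/3}d+m\sqrt d+md\rho/\epsilon}{\epsilon^2}\right)$$
samples. If instead $\alpha>\eta/(500\kappa)$, then $\mathcal C=\Omega(md/(\kappa\epsilon^2))$, so separate estimation also costs $\widetilde O(\mathcal C)$. ∎

### 5.3 Proof of Theorem 3

By monotonicity, assume $\rho\le\epsilon$. We use the construction of Section 4.2 in two designs:

- **Design A:** $r=\lfloor\sqrt{d/20}\rfloor$, so that $k=1$ for large $d$. Take $\tau=1$, let $\pi_0$ and $\pi_1$ be the point masses at $0$ and $1$, and set $\zeta=0$.
- **Design B:** $r$ is arbitrary. Take $\tau,\pi_0,\pi_1$ from Lemma 3 with $L=\lceil\log_2d\rceil$, and set $\zeta=4\ln(100m)/r$.

In both designs, let $\gamma=32\epsilon/\tau$ and $n=\lfloor kr/(16\gamma^2)\rfloor$. We have $kr\ge d/(40r)\ge\sqrt d/9$. For small $c$ and large $d_0$, it follows that $\gamma\le1/100$ and $n\ge7/\epsilon^2$.

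**Lemma 8.** *In either design, the laws of $2n$ matrix samples from a random null distribution and from a random planted distribution are within total variation $0.3$.*

#### 5.3.1 Alignment of the Instances

Call an instance *good* if at least $k/2$ planted strengths equal $\tau$, and $F_i(U(s))\ge-\zeta$ for all $i\ne i_*$. In Design A, every instance is good.

In Design B, the first condition fails with probability at most $0.02$, by Markov's inequality. For $i\ne i_*$, the direction $\theta_{ib}$ is independent of $s_b$. Comparison with Gaussian moments gives $\mathrm E\exp(\langle\theta_{ib},s_b\rangle^2/(4r))\le\sqrt2$. By the Jensen and Markov inequalities,
$$\Pr\left[\frac1{kr^2}\sum_b\langle\theta_{ib},s_b\rangle^2>\zeta\right]\le\sqrt2e^{-r\zeta/4}=\frac{\sqrt2}{100m}.$$
Hence an instance is good with probability at least $0.965$.

Throughout $\mathcal W$, we have $0\le\theta_{ib}^\top U_b\theta_{ib}\le r^2$. Thus $F_i\le0$ for null distributions, and $U(s)$ maximizes $F_{i_*}$. By (8), on a good instance the vertex $w_*=(U(s),a)$ minimizes $R_{i_*}$, and has excess risk at most $\gamma\zeta/4$ on every other distribution.

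Every other vertex has a different key. By Lemma 4, moving to it increases the key term of a null risk by at least $\beta/100$. It decreases the matrix term by at most $\gamma\zeta/4$. So $p^*=0$ if $\beta\ge25\gamma\zeta$. In summary, good instances satisfy $p^*\le\rho$ whenever
$$\gamma\zeta\le4\rho\qquad\text{or}\qquad\beta\ge25\gamma\zeta. \tag{15}$$

#### 5.3.2 From Optimization to Testing

Assume (15), and suppose a successful algorithm has a budget satisfying
$$N\le mn/10,\qquad 50\beta\sqrt{N/d'}\le0.01. \tag{16}$$
We construct a tester that contradicts Lemma 8.

The tester receives $2n$ matrix samples. It draws $i_*$ uniformly and draws null parameters for all other indices. It also generates a stream of $N$ key samples from an independent uniform key. It then simulates the algorithm, using the first $n$ inputs as the matrix samples of $\mathcal P_{i_*}$.

If the algorithm queries $\mathcal P_{i_*}$ more than $n$ times, the tester stops and answers "planted". Otherwise, let $(\bar U,\bar v)$ be the output. The tester answers "planted" if and only if the average of $y\bar U_j$ over the last $n$ inputs exceeds $4\epsilon$. Given the parameters and the simulation, this average has mean $\gamma F_{i_*}(\bar U)$. It deviates by $4\epsilon$ or more with probability at most $1/(16n\epsilon^2)\le0.01$.

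*Null input.* All simulated distributions are null, so the law of an uninterrupted run does not depend on $i_*$. The tester therefore stops early with probability at most $N/(mn)\le0.1$. Since $F_{i_*}\le0$, it answers "planted" with probability at most $0.11$.

*Planted input.* Replace the uniform key with a uniform element of $C_s$. By Lemma 4, applied conditionally on the matrix parameters, this changes probabilities by at most $0.01$. The simulation is now a run on an instance from our prior.

If that instance is good and the algorithm succeeds, its excess risk on $\mathcal P_{i_*}$ is at most $2\epsilon$. Since $\langle a,\bar v\rangle\le d'$, (8) gives
$$\gamma F_{i_*}(\bar U)\ge\gamma F_{i_*}(U(s))-8\epsilon\ge\gamma\tau/2-8\epsilon=8\epsilon.$$
So the tester answers "planted" with probability at least $2/3-0.035-0.01-0.01>0.6$.

The two probabilities differ by more than $0.3$. Therefore (16) fails, and
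$$N=\Omega\left(\min\left\{\frac{md}{r\gamma^2},\frac d{\beta^2}\right\}\right), \tag{17}$$
where the second term is omitted when $\beta=0$.

#### 5.3.3 Choosing the Parameters

Each of the following choices satisfies (15).

1. In Design A, take $\beta=0$. Then (17) gives $N=\Omega(m\sqrt d/\epsilon^2)$.
2. In Design B, take $r=\lceil m^{1/3}\ln(100m)\rceil$ and $\beta=25\gamma\zeta\le100\gamma m^{-1/3}\le1$. Then
$$N=\Omega\left(\frac{m^{2/3}d}{\gamma^2\ln(100m)}\right).$$
3. In Design B with $\rho>0$, take $r=\lceil\gamma\ln(100m)/\rho\rceil$ and $\beta=0$. Then
$$N=\Omega\left(\frac{md\rho}{\gamma^3\ln(100m)}\right).$$

In the last two cases, the stated bound has order $md/(r\gamma^2)$. If the prescribed $r$ exceeds $\sqrt{d/20}$, that bound already follows from the first case. Since $\gamma=O(\epsilon\ln^2d)$, selecting the domain with the largest of the three bounds proves the theorem. ∎

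### 5.4 Proof of Corollary 4

For the first claim, use the third choice above with $\rho=\epsilon$, or the first choice if $r$ is too large. In both, $\beta=0$, so key samples are pure noise. The budget then enters the argument only through the expected number of samples in the null run, which must exceed $mn/10$. This run takes place on an actual instance, and any vertex with $U=0$ minimizes all of its risks.

For the second claim, use Design B with $r=1$ and $L=\lceil\log_2(20k)\rceil$, and omit the key. Let $\mathcal W$ be the convex hull of $m$ copies of $[0,1]^k$ in orthogonal coordinate subspaces. Let $\mathcal P_i$ sample only its own copy. Then $D\le\sqrt{2k}$, $G=1/2$ and $R_i=(1-\gamma F_i)/2$.

The point equal to $U(s)$ in copy $i_*$ and zero elsewhere minimizes every risk. The tester of Section 5.3.2, with no key stream, gives $N>mn/10=\Omega(mk/(\epsilon^2\ln^4k))$. ∎

## 6. Conclusion and Future Work

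This paper determines the sample complexity of MERO, at high accuracy and up to logarithmic factors, as a function of a known bound on its optimal value. A shared minimizer lets certificates replace the individual models, but it does not make MERO as cheap as GDRO.

Our upper bound requires $\epsilon\le d^{-2}$ for general convex losses and $\epsilon\le d^{-1/2}$ for affine losses. The lower bound holds in a wider range, and we do not know whether it is tight there. We also assume convex losses, whereas Zhang et al. (2024) need only convex risks, and we store samples. It remains open whether a one-pass stochastic approximation method can attain (2).

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 3

Let $T_L$ be the Chebyshev polynomial, and let $x_0<\dots<x_L$ be the extremal points of $T_L(1+2x)$ in $[-1,0]$. Lagrange interpolation gives coefficients $c_j$ with $f(\tau)=\sum_jc_jf(x_j)$ for every polynomial $f$ of degree at most $L$. In particular, $\sum_jc_j=1$.

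The sign of $c_j$ is $(-1)^{L-j}=T_L(1+2x_j)$. Hence
$$\sum_j|c_j|=T_L(1+2\tau)\le\cosh(2L\sqrt\tau)=\cosh0.2.$$
So $S=\sum_jc_j^+\le(1+\cosh0.2)/2<1/0.99$. Writing $\delta_x$ for a point mass, the required distributions are
$$\pi_0=\frac1S\sum_jc_j^+\delta_{x_j},\qquad \pi_1=\frac1S\Big(\delta_\tau+\sum_jc_j^-\delta_{x_j}\Big).\qquad∎$$

### A.2 Proof of Lemma 4

Identify $\mathcal S$ with a subset of $\mathbb F_2^{\lfloor d'/4\rfloor}$. Draw uniform binary matrices $G_1,G_2$ with $d'$ rows, and with $\lfloor d'/4\rfloor$ and $\lfloor d'/2\rfloor$ columns respectively. Call a vector *light* if its Hamming weight is at most $d'/50$. There are at most $2^{0.15d'}$ light vectors.

The probability that $G_1s+G_2x$ is light for some $(s,x)\ne0$ is at most $2^{-0.1d'}$. The probability that $v^\top G_2=0$ for some nonzero light $v$ is at most $2^{1-0.35d'}$. Fix matrices for which neither event occurs, and let $C_s$ be the coset $G_1s+\operatorname{range}G_2$, written with signs.

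These sets are disjoint and have the first property. Moreover, any set of at most $d'/50$ rows of $G_2$ is linearly independent. The corresponding coordinates of a uniform element of $C_s$ are therefore jointly uniform.

For the second property, condition on the sampled coordinates, and let $N_j$ be the number of occurrences of $j$. The two laws of its labels, for $a_j=\pm1$, have Hellinger affinity $(1-\beta^2)^{N_j/2}$. Their total variation $t_j$ thus satisfies
$$t_j\le\sqrt{1-(1-\beta^2)^{N_j}}\le\beta\sqrt{N_j}.$$
Write each of the two laws as a mixture with a common component of weight $1-t_j$. The set $S'$ of coordinates that use the other component is independent of $a$, and $\mathrm E|S'|\le\beta\sqrt{Nd'}$.

Given $S'$, the labels depend only on the restriction of $a$ to $S'$. So the two experiments have the same conditional law whenever $|S'|\le d'/50$. Markov's inequality completes the proof. ∎

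### A.3 Proof of Lemma 5

The Lipschitz constant of $h_T$ is $\sup_{\nu\in T}\|\nu\|_2\le\sqrt{\pi/2}\,\mathrm Eh_T(Z)$. The Gaussian Poincaré inequality then gives $\mathrm Eh_T(Z)^2\le3(\mathrm Eh_T(Z))^2$.

By Lemma 1, the indicator in (3) vanishes with probability at most $1/12$. By Cauchy–Schwarz, this event contributes at most half of $\mathrm Eh_T(Z)$. Hence
$$\mathrm Eh_T(Z)\le48\kappa\,\mathrm Eh_T(\mathbf x)\le48\kappa\,\mathrm E[f(\mathbf x)+f(-\mathbf x)]=96\kappa\,\mathrm Ef(\mathbf x).\qquad∎$$

### A.4 Proof of Lemma 6

We use the matrix Chernoff bounds (Tropp, 2015, Theorem 5.1.1). If $Y$ is a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $t$, then
$$\Pr\big[\lambda_{\min}(Y)\le\tfrac12\lambda_{\min}(\mathrm EY)\big]\le de^{-\lambda_{\min}(\mathrm EY)/(8t)},\qquad \mathrm E\|Y\|\le(e-1)\|\mathrm EY\|+t\ln d.$$

On the first batch, the matrices $(\Sigma+\lambda I)^{-1/2}(gg^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}$ have mean $I$ and norm at most $1+1/\lambda$. By (9), $\Pr[E_1^c]\le de^{-A^2\kappa^2/16}\le0.01$.

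Now fix a first batch in $E_1$, and let $g_1,\dots,g_n$ be the subgradients in the second batch. The matrices $H^{1/2}g_jg_j^\top H^{1/2}$ have mean at most $2I$ and norm at most $1/\lambda$. Hence $S=\frac1n\sum_jHg_jg_j^\top H$ satisfies
$$\mathrm E\|S\|\le\frac1\lambda\left(2(e-1)+\frac{\ln d}{\lambda n}\right)\le\frac4\lambda.$$
Let $\chi_j$ be independent standard Gaussians. Symmetrization and Jensen's inequality give
$$\mathrm Eh_T(H\xi)\le\sqrt{2\pi}\,\mathrm Eh_T\Big(\frac1n\sum_j\chi_jHg_j\Big)\le\sqrt{2\pi}\,\mathrm E\sqrt{\|S\|/n}\;\mathrm Eh_T(Z).$$
The last step holds because, given the $g_j$, the average is Gaussian with covariance $S/n\preceq(\|S\|/n)I$. The claim follows from $2\sqrt{2\pi}<6$. ∎

### A.5 Proof of Lemma 7

By (10), Lemma 5 applies to $T=\{\mu\}$ and $f=\psi+\alpha$. It gives $\sqrt{2/\pi}\|\mu\|_2\le192\kappa\alpha$. Hence, for all $w\in K$,
$$|\langle\mu,w\rangle|\le M:=500\kappa d\alpha\le d\eta\le1/d,$$
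which is the third constraint of $\mathcal T$.

Take an $\alpha/(10G)$-net of $K$ with at most $e^{d\Lambda}$ points. The average of $n$ independent copies of a nonnegative variable $Y$ falls below $\mathrm EY-t$ with probability at most $\exp(-nt^2/(2\mathrm EY^2))$ (Maurer, 2003). Since $\mathrm EB(w;z)^2\le2d\psi(w)$, with probability at least $0.99$ every net point satisfies
$$\widehat\psi(w)\ge\big(\psi(w)-\sqrt{\omega\psi(w)}\big)_+,\qquad\text{where }\omega=\frac{8d^2\Lambda}n\le\frac{8d\eta^3}{A^2\kappa^2\alpha}.$$
By (6), we have $d\eta^3\le\alpha^2$ and $d^2\eta\le1$. So $\omega\le\alpha/2$ and $\omega M\le\eta^2/4$.

At a net point, put $y=-\langle\mu,w\rangle-\alpha$. By (10), $y\le\min\{\psi(w),M\}$. The function $t\mapsto(t-\sqrt{\omega t})_+$ is nondecreasing, so $y>0$ implies $y\le\widehat\psi(w)+\sqrt{\omega y}$. Bounding the square root by $(\omega+y)/2$ and by $\sqrt{\omega M}$ gives, respectively,
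$$y\le2\widehat\psi(w)+\alpha/2,\qquad y\le\widehat\psi(w)+\eta/2.$$
Both inequalities are trivial if $y\le0$.

Finally, since $0$ is an interior point, $\langle\mu,\cdot\rangle$ is $G$-Lipschitz and $\widehat\psi$ is $2G$-Lipschitz. Passing from the net to all of $K$ therefore adds at most $\alpha/2$ to each right-hand side. As $\alpha\le\eta/3$, the first two constraints of $\mathcal T$ follow. ∎
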